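\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}

\title{A Direct Proof of Complete Log Concavity\\ for Coverage-Like Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abdolazimi and Oveis Gharan showed that every strongly 2-coverage function has a completely log-concave homogenized generating polynomial. We give a short proof of their theorem from the definitions, by differentiating this polynomial side by side with the fixed product $\prod_i(y+x_i)$. The proof uses no eigenvalues, no indecomposability check and no outside theorem on log-concave polynomials. The same method gives their theorem on the homogeneous parts of 2-coverage functions.
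\end{abstract}

\section{Introduction}

Let $p\in\R[z_1,\dots,z_N]$ have non-negative coefficients. It is {\em log-concave} if $p(\lambda a+(1-\lambda)b)\geq p(a)^\lambda p(b)^{1-\lambda}$ whenever $a,b\in\R^N_{\geq0}$ and $0<\lambda<1$. It is {\em completely log-concave} if the same holds for every $D_{a_1}\cdots D_{a_k}p$ with $k\geq 0$ and $a_1,\dots,a_k\in\R^N_{\geq0}$, where $D_a$ is the derivative in direction $a$. These polynomials were studied in \cite{AOV18,ALOV18,BH20}, following work of Gurvits \cite{Gur09}, and they are the tool with which Mason's conjecture was settled.

Abdolazimi and Oveis Gharan \cite{AO23} found a large family of examples. They proved that
\[
q_f(y,x_1,\dots,x_n)=\sum_{S\subseteq[n]}f(S)\,y^{n+1-|S|}\prod_{i\in S}x_i
\]
is completely log-concave when $f$ is {\em strongly 2-coverage}, a condition met by coverage functions and by sums of matroid rank functions.

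Their proof, the only one we know of, rests on two imported results. One is the local-to-global criterion of \cite[Theorem 3.2]{ALOV18}, and the other is the description of log-concavity by Hessian eigenvalues \cite{AOV18}. To apply the criterion, they first show that the derivatives of $q_f$ are indecomposable, using separate propositions that $f$ is monotone, submodular and 2-coverage. They then bound the number of positive eigenvalues of each quadratic derivative, by rescaling its Hessian, splitting it in two, and dominating each part by an auxiliary matrix.

\paragraph{Our Contribution.}
We replace this argument, including the two imported results, by three short computations. The idea is to compare $q_f$ with
\[
\pi=\prod_{i=1}^n(y+x_i),
\]
which does not depend on $f$. If we differentiate both polynomials in the same $n-1$ positive directions, $q_f$ becomes a quadratic form and $\pi$ becomes a linear form. We show that {\em the quadratic form is non-positive wherever the linear form vanishes}. For coordinate directions this is a substitution, equation \eqref{eq:base}. A one-line identity, equation \eqref{eq:add}, carries it over to sums of directions. Euler's formula then gives log-concavity, equation \eqref{eq:log}.

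Several ingredients come from earlier work. Building up a direction one coordinate at a time is the scheme of \cite[Lemmas 3.3 and 3.4]{ALOV18}, and Lemma~\ref{lem:log} is a version of one implication in \cite[Lemma 2.1]{ALOV18}. In that paper a signature argument is needed to move from one hyperplane to another, while the alternative inductions of \cite{SvH18,CKMS19} use the Perron--Frobenius theorem. Fact~\ref{fact:cov} is the content of \cite[Lemma 5.1]{AO23}, and it goes back to the discrete Hessians of Dughmi, Roughgarden and Yan \cite{DRY11}. The hyperplanes that we use for coordinate directions are implicit in the auxiliary matrices of \cite{AO23}, where the same Cauchy--Schwarz step also occurs. What we add is the observation that all these hyperplanes come from the single polynomial $\pi$, and the identity \eqref{eq:add} that exploits it. The role of $\pi$ resembles that of a common interlacer; compare the notion of Lorentzian proper position in \cite{Wan24}.

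\section{Preliminaries}

Let $[n]=\{1,\dots,n\}$. For $\tau\subseteq[n]$ put $x^\tau=\prod_{i\in\tau}x_i$ and $\partial^\tau=\prod_{i\in\tau}\partial_{x_i}$. The coordinate vectors are denoted by $e_i$, and a vector is {\em positive} if all of its entries are.

\subsection{Homogeneous Polynomials}

If $p$ is homogeneous of degree $r$, then differentiating $p(z+tz)=(1+t)^rp(z)$ in $t$ gives Euler's formulas
\[
(D_zp)(z)=r\,p(z),\qquad D_z^rp=r!\,p(z).
\]
If moreover $r\geq1$ and $p$ is nonzero with non-negative coefficients, then $D_ap$ is nonzero with non-negative coefficients for every positive $a$, because no terms can cancel.

\subsection{Coverage Functions}

A {\em coverage function} has the form $g(T)=w\big(\bigcup_{i\in T}A_i\big)$, where the $A_i$ are subsets of a finite set $U$ with non-negative weights $w$.

\begin{fact}\label{fact:cov}
For a coverage function $g$ and real numbers $x_i$,
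\[
\sum_{i,j}\big(g(\{i,j\})-g(\{i\})-g(\{j\})\big)x_ix_j\leq0,
\]
where the sum is over all ordered pairs, including those with $i=j$.
\end{fact}
\begin{proof}
The $(i,j)$ coefficient is $-w(A_i\cap A_j)$, so the sum is $-\sum_{\omega\in U}w(\omega)\big(\sum_{i:\,\omega\in A_i}x_i\big)^2$.
\end{proof}

\section{Main Results}

We recall the two classes of set functions introduced in \cite{AO23}.

\begin{definition}[Strongly 2-Coverage Functions]
A function $f:2^{[n]}\to\R_{\geq0}$ is strongly 2-coverage if each $\tau\subseteq[n]$ with $|\tau|\leq n-2$ admits a coverage function $g$ on $[n]\setminus\tau$ with
\begin{equation}\label{eq:def}
f(\tau\cup T)=f(\tau)+g(T)\qquad\text{for all }T\subseteq[n]\setminus\tau\text{ with }|T|\leq2.
\end{equation}
\end{definition}

\begin{definition}[2-Coverage Functions]\label{def:2cov}
Let $f:2^{[n]}\to\R_{\geq0}$ and $d\geq2$, and put $p_{f,d}=\sum_{|T|=d}f(T)x^T$. Then $f$ is 2-coverage with respect to $d$ if:
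\begin{enumerate}
\item[(i)] Whenever $|\tau|\leq d-2$, the polynomial $\partial^\tau p_{f,d}$ is indecomposable, that is, not a sum of two nonzero polynomials in disjoint sets of variables.
\item[(ii)] Whenever $|\tau|=d-2$, there are a set $S\subseteq[n]\setminus\tau$, a coverage function $g$ on $S$, and numbers $0\leq\ell_i\leq g(\{i\})$ for $i\in S$, with the following property. For distinct $i,j\notin\tau$, the value $f(\tau\cup\{i,j\})$ is $g(\{i,j\})-\frac12(\ell_i+\ell_j)$ if $i,j\in S$, and is $0$ otherwise.
\end{enumerate}
\end{definition}

The main theorem and its corollary are proved in Section~\ref{sec:main}.

\begin{theorem}[{\cite[Theorem 3.9]{AO23}}]\label{thm:main}
If $f:2^{[n]}\to\R_{\geq0}$ is strongly 2-coverage, then $q_f$ is completely log-concave.
\end{theorem}

\begin{corollary}[{\cite[Theorem 1.4 and Corollary 3.10]{AO23}}]\label{cor:ulc}
Let $f$ be strongly 2-coverage, for instance a coverage function or a non-negative combination of matroid rank functions. Then the numbers $\gamma_k=\binom{n+1}{k}^{-1}\sum_{|S|=k}f(S)$ satisfy $\gamma_k^2\geq\gamma_{k-1}\gamma_{k+1}$ for $0<k<n$.
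\end{corollary}

The companion result on homogeneous parts is proved in Section~\ref{sec:parts}. It is not used in the proof of Theorem~\ref{thm:main}.

\begin{theorem}[{\cite[Theorem 3.7]{AO23}}]\label{thm:parts}
If $f$ is 2-coverage with respect to $d$, then $p_{f,d}$ is completely log-concave.
\end{theorem}

\section{Basic Properties of Good Operators}

In this section $q$ and $\pi\neq0$ are homogeneous polynomials with non-negative coefficients, of degrees $d\geq2$ and $d-1$ respectively. An {\em operator of order $k$} is a product $D_{a_1}\cdots D_{a_k}$ with non-negative directions $a_1,\dots,a_k$. An operator $\Delta$ of order $d-2$ is {\em good} if, for every real vector $v$,
\[
(\Delta\pi)(v)=0\quad\Longrightarrow\quad(\Delta q)(v)\leq0.
\]
Positive multiples of good operators are good.

\begin{lemma}\label{lem:add}
Let $\Delta$ have order $d-3$, and let $b,c$ be non-negative vectors such that $\Delta D_b$ and $\Delta D_c$ are good. Suppose that the linear form $L=\Delta D_c\pi$ satisfies $L=0$ or $L(b)\neq0$. Then $\Delta D_{b+c}$ is good.
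\end{lemma}
\begin{proof}
Consider the symmetric multilinear forms $P(u,v)=D_uD_v\Delta\pi$ and $Q(u,v,v')=D_uD_vD_{v'}\Delta q$. Goodness of $\Delta D_u$ means that $P(u,v)=0$ implies $Q(u,v,v)\leq0$.

Let $P(b+c,v)=0$. Since $L=P(c,\cdot)$, the hypothesis provides $t\in\R$ with $P(c,v+tb)=0$. Subtracting these two equations gives $P(b,v-tc)=0$. Now
\begin{equation}\label{eq:add}
Q(b+c,v,v)=Q(b,v-tc,v-tc)+Q(c,v+tb,v+tb)-t^2Q(b,c,b+c),
\end{equation}
because the cross terms $\mp2tQ(b,c,v)$ cancel. The first two terms on the right are non-positive by goodness, and $Q(b,c,b+c)\geq0$ because $q$ has non-negative coefficients.
\end{proof}

\begin{lemma}\label{lem:log}
If every operator of order $d-2$ with positive directions is good, then $q$ is completely log-concave.
\end{lemma}
\begin{proof}
Let $p=D_{a_1}\cdots D_{a_k}q$ and $r=d-k$. By continuity, it suffices to take the $a_i$ positive and to prove log-concavity on the open orthant. We may assume $p\neq0$ and $r\geq2$, as the other cases are clear.

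Fix a positive point $z$ and any real vector $u$. The operator $\Delta=D_z^{r-2}D_{a_1}\cdots D_{a_k}$ is good. Since $(\Delta\pi)(z)>0$, we can write $u=v+tz$ with $(\Delta\pi)(v)=0$, and then $(r-2)!\,(D_v^2p)(z)=2(\Delta q)(v)\leq0$. At the point $z$, Euler's formula gives $D_up=D_vp+trp$ and $D_u^2p=D_v^2p+2t(r-1)D_vp+t^2r(r-1)p$. Hence, at $z$,
\begin{equation}\label{eq:log}
p^2D_u^2\log p=pD_u^2p-(D_up)^2=pD_v^2p-(D_vp+tp)^2-(r-1)t^2p^2\leq0.
\end{equation}
So $\log p$ is concave.
\end{proof}

\section{Complete Log-Concavity of the Homogenization}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $n\leq1$, the polynomial $q_f$ is a product of at most two linear forms with non-negative coefficients, and the claim is clear. Let $n\geq2$. Then \eqref{eq:def} is also available for $|\tau|=n-1$. In that case it only says that $f(\tau)\leq f([n])$, which follows from \eqref{eq:def} for an $(n-2)$-subset of $\tau$, as coverage functions are monotone.

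We apply Lemma~\ref{lem:log} with $q=q_f$, $\pi=\prod_{i=1}^n(y+x_i)$ and $d=n+1$. Let $e_0$ be the direction of $y$.

\medskip\noindent{\em Coordinate directions.}
Let $\Delta$ be a product of $n-1$ partial derivatives. If some $\partial_{x_i}$ is repeated, then $\Delta q=0$ and $\Delta$ is good. Otherwise $\Delta=\partial^\tau\partial_y^{m-1}$ with $m=n-|\tau|\geq1$. Let $i,j$ range over the $m$ elements outside $\tau$, and write
\[
f_0=f(\tau),\qquad f_i=f(\tau\cup\{i\}),\qquad f_{ij}=f(\tau\cup\{i,j\}),\qquad s=\sum_ix_i.
\]
Differentiating, we get
\[
\frac{\Delta\pi}{(m-1)!}=my+s,\qquad
\frac{2\Delta q}{(m-1)!}=m(m+1)f_0y^2+2my\sum_if_ix_i+\sum_{i\neq j}f_{ij}x_ix_j.
\]
Where $\Delta\pi$ vanishes we have $my=-s$. Since $f_{ii}=f_i$, the second expression becomes
\begin{equation}\label{eq:base}
\sum_{i,j}(f_{ij}-f_i-f_j+f_0)x_ix_j\;+\;\Big(f_0\frac{s^2}{m}-\sum_if_ix_i^2\Big).
\end{equation}
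The first term is non-positive by \eqref{eq:def} and Fact~\ref{fact:cov}. So is the second, because $s^2\leq m\sum_ix_i^2$ and $0\leq f_0\leq f_i$. Thus $\Delta$ is good.

\medskip\noindent{\em Positive directions.}
We show that an operator of order $n-1$ is good if each of its directions is a coordinate vector or a positive vector. We induct on the number of positive directions, having just treated the case of none. Write the operator as $\Delta D_a$, where $a=\sum_{j=0}^n\lambda_je_j$ is positive. By induction, each $\Delta D_{\lambda_je_j}$ is good.

Start from $b=\lambda_0e_0$, and add $c=\lambda_je_j$ to $b$ for $j=1,\dots,n$ in turn, using Lemma~\ref{lem:add} each time. To check its hypothesis, note that $L=\Delta D_c\pi$ has non-negative coefficients. Its $y$-coefficient is the sum of the others, because $\partial_y\pi=\sum_i\partial_{x_i}\pi$. As the $y$-entry of $b$ is positive, either $L=0$ or $L(b)>0$. Hence $\Delta D_a$ is good, and Lemma~\ref{lem:log} finishes the proof.
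\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ulc}]
We use the argument of \cite{Gur09}. Apply $\partial_y^{n-k}(\sum_i\partial_{x_i})^{k-1}$ to $q_f$ and set every $x_i$ equal to $t$. Up to a positive factor the result is $\gamma_{k-1}y^2+2\gamma_kyt+\gamma_{k+1}t^2$, so this form is log-concave. We may assume $\gamma_{k-1}\gamma_{k+1}>0$. The form equals $1$ at $(\gamma_{k-1}^{-1/2},0)$ and at $(0,\gamma_{k+1}^{-1/2})$. It is therefore at least $1$ at their midpoint, which is the claimed inequality.

It remains to verify \eqref{eq:def} for the examples. For a coverage function, delete $\bigcup_{i\in\tau}A_i$ from the universe. For the rank function of a matroid $M$, as in \cite{AO23}, let $U$ be the set of parallel classes of $M/\tau$ with unit weights. Let $A_i$ be empty if $i$ is a loop of $M/\tau$, and otherwise let its only element be the class of $i$. For a non-negative combination, scale the weights and take the disjoint union of the universes.
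\end{proof}

\section{Complete Log-Concavity of the Homogeneous Parts}\label{sec:parts}

The same two steps work with a different choice of $\pi$.

\begin{proof}[Proof of Theorem~\ref{thm:parts}]
Let $q=p_{f,d}$, which we may assume is nonzero. Let $\pi$ be the sum of $x^\sigma$ over all $(d-1)$-sets $\sigma$ with $\partial^\sigma q\neq0$. Then a product of at most $d-1$ partial derivatives annihilates $\pi$ if and only if it annihilates $q$.

\medskip\noindent{\em Coordinate directions.}
Repeated derivatives annihilate $q$, so consider $\partial^\tau$ with $|\tau|=d-2$. Take $S,g,\ell$ from Definition~\ref{def:2cov}, and let $i,j$ range over the indices of the variables that occur in $\partial^\tau q$. These indices lie in $S$, and $\partial^\tau\pi=\sum_ix_i$. We have
\[
2\partial^\tau q=\sum_{i,j}\Big(g(\{i,j\})-\frac{\ell_i+\ell_j}{2}\Big)x_ix_j-\sum_i\big(g(\{i\})-\ell_i\big)x_i^2.
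\]
When $\sum_ix_i=0$, a coefficient that depends on only one of $i,j$ contributes nothing to the double sum. That sum then equals the one in Fact~\ref{fact:cov}, so it is non-positive. Since $\ell_i\leq g(\{i\})$, the operator $\partial^\tau$ is good.

\medskip\noindent{\em Positive directions.}
We repeat the induction of Section~\ref{sec:main}, changing only the order in which the terms of $a=\sum_j\lambda_je_j$ are added. Given $\Delta D_a$, let $\Delta_0$ be the product of the coordinate factors of $\Delta$. The polynomial $\Delta_0q$ is zero or indecomposable. We can therefore list the variables occurring in it so that each one after the first shares a monomial with an earlier one. List the remaining variables last.

Consider the step that adds $c=\lambda_je_j$ to the sum $b$ of the earlier terms, and let $L=\Delta D_c\pi$. If $x_j$ does not occur in $\Delta_0q$, then $\Delta_0\partial_{x_j}\pi=0$, so $L=0$. Otherwise $\Delta_0\partial_{x_i}\partial_{x_j}\pi\neq0$ for some earlier $i$. The other factors of $\Delta$ have positive directions, so $L(b)>0$. Thus Lemma~\ref{lem:add} applies at every step, and Lemma~\ref{lem:log} completes the proof.
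\end{proof}

\end{document}
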